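# A Stein Phenomenon for Self-scaled Robust Regression with Block Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outliers are independent of the design, a linear model can be estimated even if only a small fraction $\alpha$ of the data is clean. For scalar observations, the minimax squared error exceeds that of an oracle who knows the clean samples by a factor of order $1/\alpha$. We ask what happens to the Self-scaled Approximate $\ell_0$ Regularization Model (SARM) of Song and Wang when outliers affect blocks of $d$ samples. Its thresholding step then becomes a James–Stein estimator. We prove that the factor $1/\alpha$ falls to order $\log(1/\alpha)$ for $d=2$, which includes complex-valued regression, and to a constant for $d\ge3$. For $d\ge 3$, a multi-stage self-scaled iteration estimates $n$ coefficients in polynomial time from order $n$ clean blocks, whatever the number and size of the outliers. For Gaussian designs we determine the minimax risk as $\alpha\to0$, including its constant, for every $d\ge2$, and the iteration attains it. The worst-case efficiency relative to the oracle is about 70% for $d=3$ and 99% for $d=10$. Every convex Lipschitz loss still loses the factor $1/\alpha$.

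**Keywords:** Robust regression · Oblivious outliers · Block sparsity · James–Stein estimator · Minimax risk

## 1 Introduction

Consider a linear regression model whose observations arrive in $m$ blocks of length $d$:

$$y_i=X_iw^{true}+\xi_i,\qquad i=1,\dots,m. \tag{1}$$

Here $y_i\in\mathbb R^d$ and $X_i\in\mathbb R^{d\times n}$ are known, and $w^{true}\in\mathbb R^n$ is to be estimated. The errors $\xi_i$ contain both noise and outliers, and we make two assumptions on them:

1. They are *oblivious*, that is, independent of the design.
2. A fraction $\alpha$ of the blocks is clean, with errors of size $\sigma$. The other errors are arbitrary.

A block may hold the readings of one sensor or several consecutive samples. It may also hold the real and imaginary parts of one complex measurement.

For $d=1$, Song and Wang [1] introduced SARM, which divides an $\ell_1$ penalty on each outlier by the corresponding residual. In their experiments it tolerates more outliers than convex methods. This raises a question: is there a contamination model in which self-scaling is optimal and convex methods are not? We show that (1) is such a model once $d\ge3$, and for $d=2$ after a logarithmic correction.

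Three lines of earlier work bear on this question.

The first concerns scalar oblivious outliers [2, 3]. For Gaussian designs, d'Orsi, Novikov and Steurer [4] proved that the Huber estimator has squared error $O(\sigma^2n/(\alpha^2m))$ once $m\gtrsim n/\alpha^2$, and that this rate is optimal. The oracle rate has $\alpha$ in place of $\alpha^2$. Even without noise, a statistical query lower bound indicates that efficient algorithms need the factor $\alpha^{-2}$ [5].

The second concerns block sparsity. Kekatos and Giannakis [6] proposed convex and concave relaxations for (1), and proved recovery for the convex one when a sufficient majority of the blocks is clean. The closest precursor of our algorithmic result is due to Donoho, Johnstone and Montanari [7], who used block James–Stein shrinkage in message passing for compressed sensing. Translated to (1), their state evolution formula predicts that order $n$ clean blocks suffice when $d\ge3$. That prediction is for noiseless data and Gaussian designs, with $\alpha$ fixed and $m$ proportional to $n$.

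The third is classical decision theory. Huber [8, Chapter 8] and Collins and Wiens [9] minimized Fisher information over multivariate contamination neighbourhoods, and the latter found substochastic solutions. Our least favourable densities for $d\ge3$ solve a problem of this type, and we claim no novelty for them. The role of superharmonicity and of dimension three comes from Stein [10] and Brown [11]. Related effects are known for Gaussian errors with unequal variances, both with three replicates [12, 13] and for mean estimation in dimension two [14]. Compton and Schramm [15] showed that non-convex methods beat convex ones in scalar regression with symmetric unimodal errors.

To our knowledge, no finite-sample guarantee for (1) with arbitrary outliers improves on the factor $\alpha^{-2}$. Our contributions are the following.

1. We prove that a multi-stage self-scaled iteration, started at zero, reaches the oracle rate from order $n$ clean blocks when $d\ge3$. This holds for sub-Gaussian designs and uses no sample splitting. For $d=2$ and Gaussian designs, only a factor $\log(e/\alpha)$ is lost (Theorem 3).
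2. We determine the minimax risk with its constant for every $d\ge2$ as $\alpha\to0$. For $d\ge5$ the result also covers a wide range of fixed $\alpha$. The dimension $n$ may grow at any rate for which the risk tends to zero (Theorem 4).
3. We prove that no convex Lipschitz loss improves on $\alpha^{-2}$, for any fixed block length (Theorem 5).

Section 2 formulates the model and the algorithm. Section 3 states the convergence and error bounds, and Section 4 treats convex models. The main proofs are in the appendices.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle r\rangle=\max(1,\|r\|)$. The vector $G\sim N(0,I_d)$ has density $\phi$. The matrices $X_i$ are always independent, and $M=\sum_iX_i^TX_i$. We use two design conditions.

- **(D1) Sub-Gaussian design.** $\mathbb EX_i=0$, and every unit vector $x$ satisfies $\mathbb E(X_ix)(X_ix)^T=I_d$ and $\mathbb E\exp(\|X_ix\|^2/K^2)\le2$.
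- **(D2) Gaussian design.** $X_ix\sim N(0,I_d)$ for every unit vector $x$.

Condition (D1) holds for independent, centred, isotropic sub-Gaussian rows, and it follows from (D2). Condition (D2) holds for independent standard Gaussian entries. It also holds, with $d=2$, for regression over $\mathbb C^{n/2}$ when the covariates have independent standard Gaussian real and imaginary parts.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $K$. They may change from line to line.

## 2 The Block Self-scaled Approximate $\ell_0$ Regularization Model

### 2.1 The Scalar Model and Its Limitations

For scalar data, no method can improve on the worst-case rate of the Huber estimator. Indeed, the density of $N(0,\sigma^2/\alpha^2)$ is everywhere at least $\alpha$ times that of $N(0,\sigma^2)$. Outliers can therefore turn the error law into a Gaussian law with variance inflated by $\alpha^{-2}$.

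In dimension $d$, the same construction inflates the variance only by $\alpha^{-2/d}$. For $d>2$ this is less than the factor $\alpha^{-1}$ that the oracle already pays. So the scalar obstruction disappears, and it remains to find an estimator that withstands every other outlier distribution.

The error bound in [1] cannot be used for this purpose. It assumes a restricted isometry property of order greater than $n$ for a matrix with $n$ rows, and any $n+1$ columns of such a matrix are dependent.

### 2.2 Block SARM: Model Formulation and Algorithm Design

Write $r_i=y_i-X_iw$. The block version of SARM is

$$\min_{w,z}\ \sum_{i=1}^m\left(\frac12\|r_i-z_i\|^2+\delta\,\frac{\|z_i\|}{S(\|r_i\|)}\right). \tag{2}$$

As in [1], $S(s)=s$ for $s\ge\sqrt\delta$, and $S(s)=(s^2+\delta)/(2\sqrt\delta)$ otherwise. Minimizing over $z_i$ gives

$$z_i=\left(1-\frac{\delta}{\|r_i\|^2}\right)_+r_i. \tag{3}$$

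For $d=1$ this is the non-negative garrote [16]. For $d\ge3$ it is a positive-part James–Stein estimator.

Put $t=\sqrt\delta$. We consider updates of the form

$$w^+=w+M^{-1}\sum_{i=1}^m a(r_i/t)\,X_i^Tr_i. \tag{4}$$

The method of [1] takes a unit gradient step on (2) after Cholesky preconditioning. With $z$ given by (3), this is (4) with $a(r)=\langle r\rangle^{-4}$. If the denominators in (2) are held fixed during the step, one regresses $y-z$ on the design, as in [17]. This is (4) with $a(r)=\langle r\rangle^{-2}$.

For $d=2$ we correct the second weight. Let $k\ge1$ be a lower bound on the number of clean blocks, and let $L\ge1$ solve $Le^{1-L}=\sqrt{k/m}$. Then $L\le C\log(em/k)$, and $L\sim\frac12\log(m/k)$ as $k/m\to0$.

**Table 1.** The three weights, the settings in which they are used, and their constants.

| Weight | $a(r)$ | Block length | Design | $\theta$ | $\gamma$ | $\Lambda$ |
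|---|---|---|---|---|---|---|
| SARM | $\langle r\rangle^{-4}$ | $d\ge5$ | (D1) | $2(d-4)$ | $0$ | $1$ |
| Garrote | $\langle r\rangle^{-2}$ | $d\ge3$ | (D1) | $2(d-2)$ | $0$ | $1$ |
| Planar | $\dfrac{L\,\langle r\rangle^{-2}}{\max(1,\,L-\log\langle r\rangle)}$ | $d=2$ | (D2) | $2/L$ | $k/m$ | $L$ |

Let $\psi(r)=a(r)r$. Let $b$ be the left derivative of $-\log a$ with respect to $\log\|r\|$. Then $b=0$ on the closed unit ball and $1\le b\le4$ outside it. Moreover,

$$\nabla\psi=a\left(I-b\,\frac{rr^T}{\|r\|^2}\right),\qquad D:=\operatorname{div}\psi=a\,(d-b).$$

We use these formulas as definitions on the spheres where $\psi$ is not smooth.

**Lemma 1.** *In each row of Table 1, $0\le D\le d$, and*

$$\|\psi(r)\|^2\le\frac2\theta D(r)+\gamma\qquad\text{for }\|r\|>1. \tag{5}$$

*Proof.* The bounds on $D$ follow from $a\le1$ and $0\le b\le d$. Let $s=\|r\|>1$. If $a=s^{-\beta}$ with $2\le\beta<d$, then $\|\psi\|^2=s^{2-2\beta}\le s^{-\beta}=D/(d-\beta)$.

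For the planar weight and $s\le e^{L-1}$, we have $b=2-1/(L-\log s)$, which gives $\|\psi\|^2=LD$. For $s>e^{L-1}$, we have $\|\psi\|^2=L^2/s^2\le k/m$. ∎

A block contributes $\|\psi\|^2$ to the variance of the update and $D$ to its mean curvature. By (5), an outlier that adds variance must also add curvature, up to the slack $\gamma$. The whole analysis rests on this fact.

We run (4) with decreasing thresholds. This extends the use of a larger preliminary threshold in [1]. It is a form of graduated non-convexity [18]; see also the stagewise method of [19].

**Algorithm 1** (Multi-stage Block SARM)

*Require:* the data, a weight $a$, a parameter $\delta>0$, and integers $J\ge0$, $T\ge1$.

1. Compute the Cholesky factorization of $M$, and set $w=0$.
2. For $j=J,J-1,\dots,0$, set $t=2^j\sqrt\delta$ and apply (4) $T$ times.

*Ensure:* the final iterate $\hat w$.

Preprocessing costs $O(mdn^2)$ operations, and each iteration costs $O(mdn)$.

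## 3 Theoretical Analysis

### 3.1 Convergence Analysis

Throughout this subsection, the weight, block length and design are those of one row of Table 1. We condition on the errors $\xi_i$. In a stage with threshold $t$, put $\zeta_i=\xi_i/t$ and $v=(w^{true}-w)/t$. The update becomes

$$v^+=v-M^{-1}g(v),\qquad g(v)=\sum_iX_i^T\psi(\zeta_i+X_iv).$$

Define $q(r)=\langle r\rangle a(r)$ and $Q=\sum_iq(\zeta_i)^2$. The quantity $Q$ is an effective count of the blocks that influence this stage. The analysis has three steps.

**STEP 1. (A Curvature Lower Bound).**

**Theorem 1.** *Suppose that $\|\zeta_i\|\le1/2$ for at least $k$ indices. There is $r_0=r_0(d,K)\in(0,1]$ such that, for $\|v\|\le r_0$, we have $\mathbb Eg(v)=H(v)v$ with $H(v)$ symmetric and*

$$c\,(k+Q/\Lambda)\,I\preceq H(v)\preceq md\,I.$$

*Under (D2) one may take $H(v)=A(\|v\|)I$, where $A(\tau)=\sum_i\mathbb ED(\zeta_i+\tau G)$.*

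**STEP 2. (A Uniform Fluctuation Bound).** Uniform convergence of gradients is a standard tool for non-convex losses [20]. We need a version that depends on $Q$ and not on $m$.

**Theorem 2.** *Let $u\ge0$, $\nu=n+u$ and $0<\tau\le1$. With probability at least $1-2e^{-u}$,*

$$\|g(0)\|\le C\sqrt{Q\nu},\qquad \sup_{\|v\|\le\tau}\|g(v)-g(0)-\mathbb Eg(v)\|\le C\tau\left(\sqrt{Q\nu}+\nu\right).$$

**STEP 3. (Contraction Through the Stages).** When $k\ge C\Lambda\nu$, the curvature dominates the fluctuation for every value of $Q$. Each stage then ends inside the region where the next stage contracts.

**Theorem 3.** *Let the errors be arbitrary, subject to $\|\xi_i\|\le\sqrt\delta/2$ for at least $k$ indices. Let $u\ge0$, and suppose that*

$$k\ge C\Lambda(n+u),\qquad 2^J\sqrt\delta\ge C\|w^{true}\|,\qquad T\ge T_0:=\left\lceil C\,\frac mk\log(2k)\right\rceil.$$

*With probability at least $1-3(J+1)e^{-u}$, the output of Algorithm 1 satisfies*

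$$\|\hat w-w^{true}\|^2\le C\,\delta\,\frac{\Lambda\,(n+u)}{k}. \tag{6}$$

*On the same event, (6) holds for every iterate of the last stage from the $T_0$-th onward.*

**Remark 1.** Theorem 3 has the following consequences.

- For $d\ge3$ we have $\Lambda=1$. Neither the required number of clean blocks nor the error bound depends on the number or size of the outliers. The signal size enters the condition on $k$ only through $u\asymp\log(J+2)$, an additive iterated logarithm.
- If the clean blocks are noiseless, $\delta$ may be taken as small as the desired accuracy requires. For complex Gaussian data, $m$ of order $(n+u)\alpha^{-1}\log(e/\alpha)$ then suffices in polynomial time. The quadratic barrier of [5] therefore does not extend to complex data.
- The theorem applies to the scalar model of [1], with independent rows as above, when the clean samples come in runs. Group the samples into consecutive triples. A clean run of length $\ell\ge5$ contains at least $\ell/7$ of these triples, so the positions of the runs need not be known.
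- Algorithm 1 is equivariant under linear changes of the parameter. For rows with an unknown nonsingular covariance $\Sigma$, the theorem holds in the norm $\|\Sigma^{1/2}\cdot\|$.

**Remark 2.** The SARM weight requires $d\ge5$ because, outside the unit ball, $D=(d-4)\|r\|^{-4}$. For $d=4$, outliers add variance and no curvature. For $d\le3$ and $\alpha<1-d/4$, outliers of norm just above $\sqrt\delta$ make the mean of $D$ negative. Under (D2), $w^{true}$ is then a strict local maximum of the expected objective, after minimization over $z$.

### 3.2 Error Bound Analysis

We now assume (D2) and Huber's contamination model. The errors are independent with law $\alpha N(0,\sigma^2I_d)+(1-\alpha)F$, where $F$ is an arbitrary probability distribution on $\mathbb R^d$. Define

$$\mathcal R=\inf_{\hat w}\ \sup_{\|w^{true}\|\le R,\ F}\ \mathbb E\|\hat w-w^{true}\|^2,$$

where the infimum is over all estimators. We fix $d$, $\sigma>0$ and $R>0$, and let $(m,n,\alpha)$ vary along a sequence.

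Let $P_d$ and $p_d$ be the distribution function and density of $\chi^2_d$. For $d\ge3$ and $d\ge5$ respectively, put

$$\kappa_d=2P_d(2d-4)-P_{d+2}(2d-4),\qquad \alpha_d=\left(P_d(2d-4)+\frac{4(d-2)}{d-4}\,p_d(2d-4)\right)^{-1}.$$

**Theorem 4.**

*(i) Let $d\ge3$ and $\alpha m/n\to\infty$. Then*

$$\mathcal R\le(1+o(1))\,\frac1{\kappa_d}\cdot\frac{\sigma^2n}{d\,\alpha m}.$$

*Equality holds if $\alpha\to0$. It also holds if $d\ge5$ and $\alpha\le\alpha_d$.*

*(ii) Let $d=2$, $\alpha\to0$ and $\alpha m/(n\log(1/\alpha))\to\infty$. Then*

$$\mathcal R=(1+o(1))\,\frac{\log(1/\alpha)}{4}\cdot\frac{\sigma^2n}{2\,\alpha m}.$$

*Both upper bounds are attained in polynomial time by Algorithm 1, followed by projection onto the ball of radius $R$. Case (i) uses the garrote weight and $\delta=2(d-2)\sigma^2$. Case (ii) uses the planar weight, with $\delta\to0$ sufficiently slowly.*

The quantity $\sigma^2n/(d\alpha m)$ is the asymptotic squared error of least squares on the clean blocks. Thus $\kappa_d$ is the efficiency relative to the oracle.

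**Table 2.** The constants of Theorem 4, to three decimals.

| $d$ | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| $\kappa_d$ | 0.704 | 0.865 | 0.927 | 0.957 | 0.983 | 0.992 |
| $\alpha_d$ | – | – | 0.537 | 0.742 | 0.896 | 0.950 |

**Remark 3.** The optimal $\delta$ in (i) does not depend on $\alpha$. For $d=10$, the rule (3) with $\delta=16\sigma^2$ is asymptotically minimax at every contamination rate of at least 6%.

## 4 Comparison with Convex Models

Removing the self-scaling from (2) gives the block Huber estimator of [6]. The next theorem covers this estimator, the sum-of-norms estimator, and the coordinatewise Huber and least absolute deviation estimators. A related barrier for exact recovery in the scalar model appears in [15].

**Theorem 5.** *In the model of Section 3.2, there is $c=c(d)>0$ with the following property. Let $\alpha\le c$, and let $\rho:\mathbb R^d\to\mathbb R$ be convex, Lipschitz and nonconstant. Then there is a point mass $F$ such that, with probability at least $1/2$, every minimizer $\hat w$ of $\sum_i\rho(y_i-X_iw)$ satisfies*

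$$\|\hat w-w^{true}\|^2\ge c\,\frac{\sigma^2n}{\alpha^2m}.$$

The loss $\rho$ may depend on $m$, $n$, $\alpha$ and $\sigma$.

**Table 3.** Order of the worst-case squared error as $\alpha\to0$, in units of $\sigma^2n/m$.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Oracle | $\alpha^{-1}$ | $\alpha^{-1}$ | $\alpha^{-1}$ |
| Convex Lipschitz losses (lower bound) | $\alpha^{-2}$ | $\alpha^{-2}$ | $\alpha^{-2}$ |
| Minimax | $\alpha^{-2}$ [4] | $\alpha^{-1}\log(1/\alpha)$ | $\alpha^{-1}$ |

## 5 Conclusion

With blocks of length at least three, not knowing which blocks are outliers costs only a constant factor, and self-scaled thresholding attains the best constant under heavy contamination. With blocks of length two, the cost is logarithmic.

The results require a centred design that is isotropic within each block, so they do not cover an intercept or strongly correlated consecutive rows. The algorithm uses the noise level, a lower bound on the number of clean blocks and an upper bound on $\|w^{true}\|$. For $d\le4$ the constant is determined only as $\alpha\to0$. We report no experiments.

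## Appendix A: Proof of Convergence of Block SARM

### A.1 Preliminary Bounds

The definitions and Lemma 1 give

$$\|\psi\|\le q,\qquad a\le q\le1,\qquad \|\nabla\psi\|\le3a,\qquad q^2\le\Lambda D+k/m. \tag{7}$$

Both $\log a$ and $\log q$ are 4-Lipschitz functions of $\log\langle r\rangle$, and $\langle r+h\rangle\le\langle r\rangle(1+\|h\|)$. Hence

$$\frac{a(r+h)}{a(r)},\ \frac{q(r+h)}{q(r)}\in\left[(1+\|h\|)^{-4},\,(1+\|h\|)^4\right]. \tag{8}$$

A segment meets a sphere in at most two points, so $\nabla\psi$ may be integrated along any segment.

We use Bernstein's inequality in the following form [21, Theorem 2.10]. If the $W_i$ are independent and $\sum_i\mathbb E|W_i|^p\le\frac12p!\,Vh^{p-2}$ for all integers $p\ge2$, then

$$\mathbb P\left(\Big|\sum_i(W_i-\mathbb EW_i)\Big|>\sqrt{2V\ell}+h\ell\right)\le2e^{-\ell}\qquad(\ell>0). \tag{9}$$

### A.2 Proof of Theorem 1

*Gaussian designs.* Write $\psi=\nabla\rho$ with $\rho$ radial. By (D2), $\mathbb E\rho(\zeta_i+X_iv)=\mathbb E\rho(\zeta_i+\|v\|G)$. For $v\ne0$, differentiation and Gaussian integration by parts give

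$$\mathbb EX_i^T\psi(\zeta_i+X_iv)=\frac v{\|v\|}\,\mathbb E\,G^T\psi(\zeta_i+\|v\|G)=v\;\mathbb ED(\zeta_i+\|v\|G).$$

Thus $\mathbb Eg(v)=A(\|v\|)v$, which also holds at $v=0$. Lemma 1 gives $A\le md$.

Let $\tau\le1$. Since $D\ge0$ everywhere and $D=d$ on the unit ball,

$$A(\tau)\ge kd\,\mathbb P(\|G\|\le1/2)\ge ck.$$

By (8) and then (7),

$$Q\le C\sum_i\mathbb Eq(\zeta_i+\tau G)^2\le C(\Lambda A(\tau)+k)\le C\Lambda A(\tau). \tag{10}$$

These two bounds prove the claim.

*Sub-Gaussian designs.* Here $a=\langle r\rangle^{-\beta}$ with $\beta\in\{2,4\}$ and $d\ge\beta+1$. Since $\mathbb Eg(0)=0$, we may take

$$H(v)=\sum_i\int_0^1\mathbb E\,X_i^T\nabla\psi(\zeta_i+sX_iv)X_i\,ds.$$

The upper bound follows from $\nabla\psi\preceq I$.

For the lower bound, let $\pi(r)=r/\langle r\rangle$, which is 1-Lipschitz, and put $P(r)=a(r)\left(I-\beta\pi(r)\pi(r)^T\right)$. Then $P\preceq\nabla\psi$ and $\operatorname{tr}P\ge a$. By (8),

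$$\|P(\zeta+h)-P(\zeta)\|\le Ca(\zeta)\,\|h\|(1+\|h\|)^3.$$

For a unit vector $x$, isotropy gives $\mathbb E(X_ix)^TP(\zeta_i)X_ix=\operatorname{tr}P(\zeta_i)$. Therefore, for $\|v\|\le1$,

$$x^TH(v)x\ge\sum_ia(\zeta_i)\left(1-C\,\mathbb E\big[\|X_ix\|^2\|X_iv\|(1+\|X_iv\|)^3\big]\right)\ge(1-C\|v\|)\sum_ia(\zeta_i).$$

Since $q^2\le a$, the last sum is at least $\max(k,Q)$. It remains to choose $r_0$ small. ∎

### A.3 Proof of Theorem 2

Let $x$ range over a $1/2$-net of the unit sphere with at most $5^n$ points. Up to a factor 2, it suffices to bound inner products with such $x$.

The variable $x^Tg(0)$ is a sum of independent centred terms with sub-Gaussian norms at most $Kq(\zeta_i)$. A union bound gives $\|g(0)\|\le C\sqrt{Q\nu}$ with probability at least $1-e^{-u}$.

For $v,v'$ in the unit ball, put

$$W_i=(X_ix)^T\big(\psi(\zeta_i+X_iv)-\psi(\zeta_i+X_iv')\big),\qquad U_i=\|X_iv\|+\|X_iv'\|.$$

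By (7) and (8),

$$|W_i|\le3\min\{1,\,q(\zeta_i)(1+U_i)^4\}\,\|X_ix\|\,\|X_i(v-v')\|.$$

For $p\ge2$, the $p$-th power of the minimum is at most $q(\zeta_i)^2(1+U_i)^8$. Apply Hölder's inequality to the three random factors, using $(\mathbb E\|X_ix\|^{3p})^{1/3}\le(C\sqrt p)^p$ for unit $x$. This gives

$$\sum_i\mathbb E|W_i|^p\le Q\,p!\,(C\|v-v'\|)^p.$$

Let $Z(v)=x^T(g(v)-\mathbb Eg(v))$. By (9), with probability at least $1-2e^{-\ell}$,

$$|Z(v)-Z(v')|\le C\|v-v'\|\left(\sqrt{Q\ell}+\ell\right). \tag{11}$$

Let $\mathcal N_0=\{0\}$. For $j\ge1$, let $\mathcal N_j$ be a $2^{-j}\tau$-net of the ball of radius $\tau$, with at most $6^{jn}$ points. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$. Apply (11) with $\ell=5j\nu$ to every link at level $j$ and every $x$. The total failure probability is at most

$$\sum_{j\ge1}2\cdot30^{jn}e^{-5j\nu}\le e^{-u}.$$

Summing along the links, every net point satisfies

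$$|Z(v)-Z(0)|\le C\tau\sum_{j\ge1}2^{-j}\left(\sqrt{jQ\nu}+j\nu\right)\le C\tau\left(\sqrt{Q\nu}+\nu\right).$$

By continuity, this holds on the whole ball. ∎

### A.4 Proof of Theorem 3

We first bound a single step. Write $|v|=(v^TMv/(md))^{1/2}$.

**Lemma 2.** *Suppose that $\|M/(md)-I\|\le\varepsilon\le1/4$. Suppose also that $g(v)=Hv+f$, where $H$ is symmetric, $\lambda I\preceq H\preceq mdI$ with $\lambda>0$, and $\|f\|\le\mathcal E$. Then*

$$|v^+|\le(1-\eta)|v|+\eta\bar{\mathcal E},\qquad\text{where}\quad \eta=\frac{(1-2\varepsilon)\lambda}{md},\quad \bar{\mathcal E}=\frac{\mathcal E}{(1-2\varepsilon)\sqrt{1-\varepsilon}\,\lambda}.$$

*Proof.* We have

$$M^{1/2}v^+=(I-M^{-1/2}HM^{-1/2})M^{1/2}v-M^{-1/2}f.$$

The eigenvalues of $M^{-1/2}HM^{-1/2}$ lie between $\lambda/((1+\varepsilon)md)\ge\eta$ and $1/(1-\varepsilon)\le1+2\varepsilon\le2-\eta$. Also,

$$\frac{\|M^{-1/2}f\|}{\sqrt{md}}\le\frac{\mathcal E}{md\sqrt{1-\varepsilon}}=\eta\bar{\mathcal E}.\qquad∎$$

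Put $\nu=n+u$ and $\mu=\sqrt{\Lambda\nu/k}$. By the hypothesis on $k$, we may assume that $\mu$ is smaller than any prescribed constant.

Apply (9) to $\|X_ix\|^2$, with $x$ in a $1/4$-net of the sphere of size at most $9^n$. With probability at least $1-e^{-u}$,

$$\|M/(md)-I\|\le\varepsilon:=C\sqrt{\nu/m}\le C\mu\le1/4. \tag{12}$$

The $J+1$ thresholds do not depend on the design. Apply Theorem 2 with $\tau=r_0$ at each of them. All these events hold together with probability at least $1-3(J+1)e^{-u}$.

On their intersection, Lemma 2 applies at every stage and every $\|v\|\le r_0$, with $\lambda=c(k+Q/\Lambda)$ and $\mathcal E=C(\sqrt{Q\nu}+\nu)$. Since $k+Q/\Lambda\ge2\sqrt{kQ/\Lambda}$,

$$\frac{\sqrt{Q\nu}+\nu}{k+Q/\Lambda}\le\frac\mu2+\frac\nu k\le2\mu. \tag{13}$$

Thus $\bar{\mathcal E}\le C\mu\le r_0/8$. Moreover $\eta\ge ck/m$, so $(1-\eta)^{T_0}\le1/(4k)$.

Suppose that a stage starts with $|v|\le r_0/2$, which implies $\|v\|\le r_0$. Lemma 2 preserves this bound at every step. After at least $T_0$ steps,

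$$|v|\le\bar{\mathcal E}+\frac{r_0}{8k}\le\frac{r_0}4.$$

Halving $t$ doubles $v$, so the next stage also starts with $|v|\le r_0/2$. The first stage does so by the choice of $J$. In the last stage, from step $T_0$ onward, we obtain $\|v\|\le C(\mu+1/k)\le C\mu$. This is (6). ∎

## Appendix B: Proof of Theorem 4

By rescaling, we take $\sigma=1$. Since $\mathbb E\|G\|^2\mathbf 1\{\|G\|^2\le s\}=dP_{d+2}(s)$, we have

$$d\kappa_d=\mathbb E\left[(2d-\|G\|^2)\,\mathbf 1\{\|G\|^2\le2d-4\}\right]. \tag{14}$$

### B.1 Proof of the Upper Bound

*Parameters.* Let $t=\sqrt\delta$ be the final threshold. Take $t^2=2(d-2)$ if $d\ge3$, and any fixed $t>0$ if $d=2$. Constants may now depend on $t$ and $R$. All estimates are uniform in $F$ and $w^{true}$.

Set $k=\lceil\frac12\alpha m\,\mathbb P(\|G\|\le t/2)\rceil$ and $T=2T_0$, and choose a fixed $J$ with $2^Jt\ge CR$. By hypothesis, $\omega:=k/(\Lambda n)\to\infty$. Take $u=2\log\omega$. Then

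$$\mu^2=\frac{\Lambda(n+u)}k\le\frac{1+2\log\omega}{\omega}=o(\omega^{-1/2}).$$

The claimed risk has order $1/\omega$. Projection does not increase the error and bounds it by $2R$. We may therefore discard events of probability $o(1/\omega)$.

*Variance and curvature.* Define

$$\Gamma=2\theta D-\theta^2\|\psi\|^2,\qquad \Gamma_0(r)=\theta(2d-\theta\|r\|^2)\,\mathbf 1\{\|r\|\le1\},\qquad \mathcal I=\alpha m\,\mathbb E\Gamma_0(G/t).$$

Lemma 1 gives $\Gamma\ge\Gamma_0-\theta^2\gamma$ everywhere. On the unit ball, $\Gamma_0/\theta$ is $C$-Lipschitz and takes values in $[2,2d]$. Hence $\mathcal I\asymp\theta\alpha m$ and $n/\mathcal I\asymp1/\omega$. Also $\theta^2\gamma m=o(\mathcal I)$, because either $\gamma=0$, or $\gamma m=k$ and $\theta\to0$.

Fix $\varepsilon_0\in(0,1)$. Choose a fixed $s_0<1$ such that $\Gamma_1=\Gamma_0\mathbf 1\{\|r\|\le s_0\}$ satisfies

$$\alpha m\,\mathbb E\Gamma_1(G/t)\ge(1-\varepsilon_0/4)\mathcal I.$$

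Let $\mathcal G$ be the event that $\|\zeta_i\|\le1/2$ for at least $k$ indices and that $\sum_i\Gamma_1(\zeta_i)\ge(1-\varepsilon_0/2)\mathcal I$. Chernoff's bound, applied to the contributions of the clean blocks, gives $\mathbb P(\mathcal G^c)\le2e^{-c(\varepsilon_0)\alpha m}=o(1/\omega)$. We condition on errors in $\mathcal G$.

Let $\tau_0=C\mu\to0$ be the bound on $\|v\|$ supplied by Theorem 3. The properties of $\Gamma_0/\theta$ imply $\mathbb E\Gamma_0(\zeta+\tau G)\ge(1-o(1))\Gamma_1(\zeta)$, uniformly in $\zeta$ and $\tau\le\tau_0$. Thus, eventually,

$$\sum_i\mathbb E\Gamma(\zeta_i+\tau G)\ge(1-\varepsilon_0)\mathcal I\qquad\text{for all }\tau\le\tau_0. \tag{15}$$

Put $B=\sum_i\|\psi(\zeta_i)\|^2$. By (7) and (8),

$$\big|\|\psi(\zeta+h)\|^2-\|\psi(\zeta)\|^2\big|\le Cq(\zeta)^2\|h\|(1+\|h\|)^8.$$

It follows that $\sum_i\mathbb E\|\psi(\zeta_i+\tau G)\|^2\ge B-C\tau Q$. By (10) and $\theta\Lambda\le2d$, we also have $\theta Q\le CA(\tau)$. Substituting in (15),

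$$(1-\varepsilon_0)\mathcal I\le2\theta(1+C\tau)A(\tau)-\theta^2B.$$

Multiply by $B$ and use $2xy-y^2\le x^2$ with $y=\theta B$. This gives $(1-\varepsilon_0)\mathcal IB\le(1+C\tau)^2A(\tau)^2$. Hence $\lambda:=\inf_{\tau\le\tau_0}A(\tau)$, which does not depend on the design, satisfies

$$\frac B{\lambda^2}\le\frac{1+o(1)}{(1-\varepsilon_0)\mathcal I},\qquad \lambda\ge c(k+Q/\Lambda). \tag{16}$$

*The final iterations.* Except with probability $O(\omega^{-2})$, the event of Theorem 3 holds, including (12), and Theorem 2 holds in the last stage with radius $\tau_0$. The iterates of that stage satisfy $\|v\|\le\tau_0$ from step $T_0$ onward.

Apply Lemma 2 to the remaining $T_0$ steps, with $\lambda$ as in (16) and

$$\mathcal E=\|g(0)\|+C\tau_0\left(\sqrt{Q\nu}+\nu\right).$$

By (12) and (13), the final iterate satisfies

$$\|v\|\le(1+o(1))\frac{\|g(0)\|}\lambda+C\mu^2.$$

Independence and isotropy give $\mathbb E[\|g(0)\|^2\mid\xi]=nB$. Use (16), Minkowski's inequality and $\mu^2=o(\omega^{-1/2})$, and then let $\varepsilon_0\to0$. The risk is at most

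$$(1+o(1))\,\frac{t^2n}{\mathcal I}.$$

For $d\ge3$ we have $\theta=t^2$, so (14) gives $\mathcal I/t^2=\alpha m\,d\kappa_d$. For $d=2$ we have $\theta\sim4/\log(1/\alpha)$, so

$$\frac{\mathcal I}{t^2}=(1+o(1))\,\frac{8\alpha m}{\log(1/\alpha)}\cdot\frac{1-e^{-t^2/2}}{t^2/2}.$$

The last factor tends to 1 as $t\to0$, and a diagonal argument finishes the proof. ∎

### B.2 Proof of the Lower Bound

**Lemma 3.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be Lipschitz, with $\varphi\ge\sqrt\phi$, $\alpha\int\varphi^2\le1$ and $\int\|\nabla\varphi\|^2<\infty$. Then*

$$\mathcal R\ge\frac{n}{4\alpha m\int\|\nabla\varphi\|^2+\pi^2n/R^2}.$$

*Proof.* Let $\phi_s$ be the density of $N(0,s^2I_d)$, and put

$$f=\alpha\varphi^2+\Big(1-\alpha\int\varphi^2\Big)\phi_s.$$

This is a probability density with $f\ge\alpha\phi$, so it is an admissible error law. The expression $\|\nabla f\|^2/f$ is subadditive in $f$. Therefore

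$$I(f):=\int\frac{\|\nabla f\|^2}f\le4\alpha\int\|\nabla\varphi\|^2+\frac d{s^2}.$$

The score for each coordinate of $w$ has mean zero. By isotropy, its variance is $mI(f)$.

Give the coordinates independent priors with density $\ell^{-1}\cos^2(\pi x/(2\ell))$ on $[-\ell,\ell]$, where $\ell=R/\sqrt n$. The joint prior is supported in the ball of radius $R$, and each factor has Fisher information $\pi^2n/R^2$.

The van Trees inequality [22] applies to an absolutely continuous one-parameter model with centred score and an absolutely continuous prior vanishing at its endpoints. It bounds the Bayes quadratic risk below by the reciprocal of the sum of the mean model information and the prior information. Apply it to each coordinate conditionally on the others, sum over the coordinates, and let $s\to\infty$. ∎

*The case $d\ge3$.* Let $t^2=2(d-2)$, and let $\phi(t)$ denote the value of $\phi$ at radius $t$. Put

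$$\varphi(r)=\begin{cases}\sqrt{\phi(r)},&\|r\|\le t,\\[2pt] \sqrt{\phi(t)}\,(t/\|r\|)^{d-2},&\|r\|>t.\end{cases}$$

At radius $s$, the two branches have logarithmic derivatives $-s/2$ and $-(d-2)/s$. These agree at $s=t$, and the second is larger for $s>t$. Thus $\varphi$ is $C^1$, and $\varphi>\sqrt\phi$ outside the ball.

The outer branch is harmonic, and $\Delta\sqrt\phi=(\|r\|^2/4-d/2)\sqrt\phi$. Integrate by parts, noting that the boundary term at radius $s$ is $O(s^{2-d})$. By (14),

$$4\int\|\nabla\varphi\|^2=-4\int\varphi\,\Delta\varphi=\int_{\|r\|\le t}(2d-\|r\|^2)\phi=d\kappa_d.$$

If $d\ge5$, polar coordinates give

$$\int\varphi^2=P_d(t^2)+\frac{2t^2p_d(t^2)}{d-4}=\frac1{\alpha_d}.$$

Since $n=o(\alpha m)$, Lemma 3 proves the lower bound whenever $\alpha\le\alpha_d$.

If $d\in\{3,4\}$, use $\varphi_\varepsilon=\max(\sqrt\phi,\varphi-\varepsilon)$ with $\varepsilon>0$. This function is square integrable, so Lemma 3 applies once $\alpha$ is small. As $\varepsilon\to0$, its gradient tends to $\nabla\varphi$ almost everywhere and is dominated by $\|\nabla\varphi\|+\|\nabla\sqrt\phi\|\in L^2$. Hence $4\int\|\nabla\varphi_\varepsilon\|^2\to d\kappa_d$, which proves the lower bound as $\alpha\to0$.

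*The case $d=2$.* Put

$$N=\alpha^{-1/2},\qquad h(r)=\left(1-\frac{\log\langle r\rangle}{\log N}\right)_+,\qquad \varphi=\max\left(\sqrt\phi,\ \frac h{\sqrt{2\pi}}\right).$$

For small $\alpha$, we have $\alpha\int\varphi^2\le\alpha(1+N^2/2)\le1$.

For large $N$, we also have $h\ge e^{-\|r\|^2/4}$ when $\|r\|\le\sqrt N$. Indeed, $h=1$ up to radius 1, $h\ge e^{-1/4}$ up to radius 2, and $h\ge1/2>e^{-1}$ up to radius $\sqrt N$. So $\varphi=h/\sqrt{2\pi}$ on that disc, and

$$4\int\|\nabla\varphi\|^2\le\frac2\pi\int\|\nabla h\|^2+\int_{\|r\|>\sqrt N}\|r\|^2\phi=\frac{4+o(1)}{\log N}=\frac{8+o(1)}{\log(1/\alpha)}.$$

Since $n=o(\alpha m/\log(1/\alpha))$, Lemma 3 completes the proof. ∎

## Appendix C: Proof of Theorem 5

Normalize $\sigma$ and the Lipschitz constant of $\rho$ to 1. Then some sequence of subgradients of $\rho$ converges to a unit vector $x$. The corresponding supporting hyperplanes show that

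$$\frac{\rho(Nx+h)-\rho(h)}N\to1\qquad(N\to\infty),$$

uniformly for bounded $h$. Any subgradient at $Nx+h$ has norm at most 1, and its inner product with $x$ is at least this quotient. Such subgradients therefore converge to $x$. Hence $\rho(Nx+h)-\rho(Nx)\to x^Th$ locally uniformly.

Let $F$ be the point mass at $Nx$, let $\mathcal C$ be the set of clean blocks, and put $v=w^{true}-w$. As $N\to\infty$, the objective minus its value at $v=0$ converges locally uniformly to

$$\mathcal L(v)=(g_{out}+g_{in})^Tv+\Psi(v).$$

Here

$$g_{out}=\sum_{i\notin\mathcal C}X_i^Tx,\qquad g_{in}=\sum_{i\in\mathcal C}X_i^T\nabla\rho(\xi_i),$$

$$\Psi(v)=\sum_{i\in\mathcal C}\left(\rho(\xi_i+X_iv)-\rho(\xi_i)-\nabla\rho(\xi_i)^TX_iv\right)\ge0.$$

The gradients exist almost surely, because the clean errors have a density.

With probability at least $0.9$, $|\mathcal C|\le10\alpha m$, which is at most $m/2$ for small $\alpha$. Condition on such a set $\mathcal C$. Then $g_{out}\sim N(0,(m-|\mathcal C|)I_n)$ is independent of the clean blocks, and $\mathbb E\|g_{in}\|^2\le10\alpha mn$. For fixed $v$,

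$$\mathbb E\Psi(v)=|\mathcal C|\left(\mathbb E\rho\big(\sqrt{1+\|v\|^2}\,G\big)-\mathbb E\rho(G)\right)\le5\sqrt d\,\alpha m\|v\|^2.$$

Put $v_0=-g_{out}/(200\sqrt d\,\alpha m)$. Each of the following holds with conditional probability at least $0.9$, the last two by Markov's inequality:

$$\|g_{out}\|^2\ge cmn,\qquad \|g_{in}\|^2\le100\,\alpha mn,\qquad \Psi(v_0)\le\tfrac14\|g_{out}\|\,\|v_0\|.$$

For small $\alpha$, the first two imply $\|g_{in}\|\le\|g_{out}\|/4$. So, on an event of probability at least $0.6$, we have $\|v_0\|^2\ge cn/(\alpha^2m)$ and

$$\mathcal L(v_0)\le-\tfrac12\|g_{out}\|\,\|v_0\|<-\tfrac5{16}\|g_{out}\|\,\|v_0\|\le\inf_{\|v\|\le\|v_0\|/4}\mathcal L(v).$$

By locally uniform convergence and Fatou's lemma, there is a finite deterministic $N$ for which the strict inequality persists for the actual objective on a subevent of probability at least $1/2$. On that subevent, every minimizer has $\|v\|>\|v_0\|/4$. ∎
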